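# A Law of the Iterated Logarithm for Online LQR via Intrinsic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic rewards and injected noise both learn the linear quadratic regulator (LQR) with regret of order $\sqrt T$ up to logarithms, so known rates do not tell them apart. We determine the smallest regret that can be sustained along an entire trajectory, and show that it does. Under Gaussian process noise, for every learner and Lebesgue-almost every system, the regret satisfies
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt{2T\log\log T}}\ \ge\ \sqrt{\varsigma^2+4d_us^2}\qquad\text{almost surely.}$$
Here $\varsigma^2$ is the asymptotic variance of the optimal cost, $d_u$ is the number of inputs, and $s$ is an explicit sensitivity of the optimal gain. A variant of Intrinsic Rewards LQR (IR-LQR) attains this constant, given the noise variance and a sufficiently small prior ball of models with nonzero state matrix. The variant uses a calibrated bonus weight and a deterministic probing fallback. In contrast, least-squares certainty equivalence with at least geometrically frequent updates and zero-mean input noise of bounded variance is strictly worse on almost every system, however the noise is adapted to the data. The same three statements hold for the pseudo-regret, with constant $2s\sqrt{d_u}$.

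## I. Introduction

A learning controller must spend part of its performance on information. The online LQR problem is the simplest continuous setting in which different ways of doing so can be compared. Noise injection perturbs a certainty equivalent input at random. Optimism changes the feedback gain itself, in the direction where the model is least certain.

Bartos et al. [1] recently showed that optimism can be implemented by subtracting a quadratic intrinsic reward from the stage cost. Their synthesis step is
$$K_t=\arg\min_K\ \tilde J(K,\hat\Theta_t,g_tV_t^{-1}),$$
where $\hat\Theta_t$ is the model estimate, $V_t$ is the data covariance and $g_t$ is a weight. They prove $\tilde{\mathcal O}(\sqrt T)$ regret and observe lower regret than noise injection in experiments. Noise injection has the same rate, however. This leaves open how $g_t$ should be chosen, and whether the intrinsic reward achieves anything that noise cannot. We answer both questions for the almost-sure growth of the regret.

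### A. Related Work

*a) Exploration Strategies:* Biasing estimates toward favorable models goes back to Kumar and Becker [2], and was developed for the LQR in [3]. Uncertainty bonuses for nonlinear dynamics are analyzed in [4]. Covariance regularization of the LQR cost is studied in [5]. The bonus $g_tV_t^{-1}$ used here is that of [1].

*b) Learning the LQR:* Regret $\tilde{\mathcal O}(\sqrt T)$ is achieved by optimism [6]–[8] and by noise injection [9], [10], and the order $\sqrt T$ is unavoidable [10], [11]. Structured problems with smaller regret are treated in [12], [13]. Almost-sure bounds are known with logarithmic factors, namely $\mathcal O(\sqrt T\log T)$ in [14] and $\tilde{\mathcal O}(\sqrt T)$ in [15]. Wang and Janson compute the exact asymptotics of one noise injection scheme [16] and obtain order $\sqrt T$ in probability [17]. Sharp constants for probing policies are studied in [18]. We know of no earlier result that gives the optimal almost-sure constant for online LQR, or the optimal almost-sure rate of its pseudo-regret.

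*c) Dual and Adaptive Control:* For minimum variance control, an exact almost-sure logarithmic law is classical [19]. Our result is a counterpart for the LQR. Our upper bound maximizes, over models, a hypothetical regret minus a least-squares misfit. This is related to the cost-biased criterion of [2], [3] and to value functions in minimax adaptive control [20]. Our lower bounds combine the hard parameter directions of [10] with Bayesian embedding [21] and a change of measure in the spirit of Strassen's law [22].

### B. Contribution

We prove three results for Gaussian process noise.

1. Under a local prior assumption like that of [1], a variant of IR-LQR with $g_t\asymp\sqrt{t\log\log t}$ obeys a law of the iterated logarithm (LIL) with an explicit constant.
2. No learner improves this constant on a set of systems of positive measure.
3. For almost every system, a learner misses the constant if its deviation from certainty equivalence is asymptotically uncorrelated with the state, in the sense of (7) below. This includes noise injection.

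An optimal learner must therefore bias its feedback gain, and the intrinsic reward supplies a bias that suffices. All results are asymptotic.

**Outline:** Section II states the problem and Section III the algorithm. Section IV contains the three theorems, Section V an example, and Section VI the conclusion. All proofs are in the Appendix.

**Notation:** We write $\|x\|_P^2=x^\top Px$ for vectors and $\|A\|_P=\|AP^{1/2}\|_{\rm F}$ for matrices. The spectral norm is $\|\cdot\|_2$. We set
$$\mathcal L_t=\log\log(t+16),\qquad b_t=\sqrt{2t\mathcal L_t}.$$
Order symbols hold almost surely (a.s.), with constants that may depend on the sample path. The symbol $\tilde{\mathcal O}$ hides powers of $\log t$.

## II. Problem Formulation

Consider
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and i.i.d. $w_t\sim\mathcal N(0,\sigma^2I)$. The parameter $\Theta_\star=[A_\star\ B_\star]$ is unknown and stabilizable. The level $\sigma>0$ and the cost $\ell(x,u)=x^\top Qx+u^\top Ru$, with $Q,R\succ0$, are known. A *learner* is any causal, possibly randomized, rule for choosing inputs.

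Let $K(\Theta)$ be the optimal gain of a model $\Theta$, let $K_\star=K(\Theta_\star)$, and let $P$ solve the Riccati equation of $\Theta_\star$. Define
$$S=R+B_\star^\top PB_\star,\q\quad A_c=A_\star+B_\star K_\star,\qquad \Sigma=A_c\Sigma A_c^\top+\sigma^2I .$$
We study the *regret* used in [1] and the *pseudo-regret*:
$$\mathcal R_T=\mathcal R^1_T=\sum_{t<T}\ell(x_t,u_t)-T\sigma^2\operatorname{tr}P,\qquad \mathcal R^0_T=\sum_{t<T}\|u_t-K_\star x_t\|_S^2 .$$
The index $\vartheta\in\{0,1\}$ selects between them. With $z_t=(x_t,u_t)$, completing the square gives
$$\mathcal R^1_T=\mathcal R_T^0-\|x_T\|_P^2+\sum_{t<T}\big(2w_t^\top P\Theta_\star z_t+\|w_t\|_P^2-\sigma^2\operatorname{tr}P\big).\tag{1}$$

The constants in our results are built from $L=\sigma PA_c\Sigma^{1/2}$:
$$s=\|L\|_2,\quad \varsigma_1=2\|L\|_{\rm F},\quad \varsigma_2=\sqrt2\,\sigma^2\|P\|_{\rm F},\quad \varsigma^2=\varsigma_1^2+\varsigma_2^2,$$
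$$\rho_\vartheta=\sqrt{4d_us^2+\vartheta\varsigma^2}.\tag{2}$$
Since $A_c=(I+B_\star R^{-1}B_\star^\top P)^{-1}A_\star$, we have $s>0$ exactly when $A_\star\ne0$. If $K_\star$ is applied throughout, (1) and the martingale LIL [23] give $\limsup\mathcal R_T/b_T=\varsigma$.

The algorithm uses a prior set, as in [1].

**Assumption 1.** The learner knows a closed Frobenius ball $\mathcal C_0$, centered at $\hat\Theta_0$, with $\Theta_\star$ in its interior. Every $[A\ B]\in\mathcal C_0$ is stabilizable and has $A\neq0$. The matrices $A_\star+B_\star K(\Theta)$, $\Theta\in\mathcal C_0$, are strict contractions in a common norm.

If $A_\star\neq0$, every sufficiently small ball with $\Theta_\star$ in its interior qualifies.

## III. Proposed Method

### A. Parameter Estimation

Fix $\lambda>0$ and let
$$V_t=\lambda I+\sum_{n<t}z_nz_n^\top,\qquad \hat\Theta_t=\Big(\lambda\hat\Theta_0+\sum_{n<t}x_{n+1}z_n^\top\Big)V_t^{-1}.$$
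Let $\check\Theta_t$ be the Euclidean projection of $\hat\Theta_t$ onto $\mathcal C_0$. The quantities $\hat K_t,\hat P_t,\hat S_t,\hat s_t,\hat\rho_t$ are $K_\star,P,S,s,\rho_\vartheta$ evaluated at $\check\Theta_t$.

Let $X_t$ be the state block of $V_t$ and $\Lambda_t$ its Schur complement. Let $\bar K_t=V_t^{ux}X_t^{-1}$ be the regression of past inputs on past states. Then
$$z^\top V_t^{-1}z=\|x\|^2_{X_t^{-1}}+\|u-\bar K_tx\|^2_{\Lambda_t^{-1}}.\tag{3}$$

### B. Controller Synthesis

The synthesis problem is the LQR problem for the model $\check\Theta_t$ with weight matrix
$$\operatorname{diag}(Q,R)-g_tV_t^{-1},\qquad g_t=\frac{2\hat s_t^2}{\hat\rho_t}\,b_t.\tag{4}$$
By (3), the bonus rewards departures from the average past gain $\bar K_t$. We solve the problem only when the cost of such a departure exceeds its reward by a margin:
$$\lambda_{\min}\big(\hat S_t^{1/2}\Lambda_t\hat S_t^{1/2}\big)\ge(1+\delta_t)g_t,\qquad\delta_t=\mathcal L_t^{-1/20}.\tag{5}$$
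Otherwise the learner probes the direction in which (5) fails most.

### C. Algorithm and Discussion

**Algorithm 1 (Calibrated IR-LQR).** Fix $\vartheta\in\{0,1\}$. At each time $t$:

1. Compute $V_t$, $\check\Theta_t$ and $g_t$.
2. If (5) holds, let $K_t$ be the gain given by the stabilizing solution of the Riccati equation for (4). If there is no such solution, or if $\|K_t-\hat K_t\|_{\rm F}>(t+1)^{-1/4}\log(t+1)$, set $K_t=\hat K_t$. Apply $u_t=K_tx_t$.
3. If (5) fails, let $f_t$ be a unit eigenvector for the eigenvalue in (5), signed so that $f_t^\top\hat S_t^{1/2}(\hat K_t-\bar K_t)x_t\ge0$. Apply the *probe* $u_t=\hat K_tx_t+\hat S_t^{-1/2}f_t$.

The algorithm is deterministic and does not use the horizon. It differs from [1] in the weight, in updating at every step, and in the fallback.

**Lemma 1.** *Under Assumption 1, a.s., at most $(d_u+o(1))g_T$ probes occur before time $T$. At all other sufficiently large times the Riccati gain exists and is applied, and*
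$$K_t=\bar K_t+(\hat S_t-g_t\Lambda_t^{-1})^{-1}\hat S_t(\hat K_t-\bar K_t)+\tilde{\mathcal O}(t^{-1/2}).\tag{6}$$

The intrinsic reward thus makes the gain overshoot $\hat K_t$, away from its own past average. Probes occupy a vanishing fraction of the steps, although they may supply most of the excitation.

## IV. Regret Analysis

**Theorem 1.** *Under Assumption 1, Algorithm 1 run with index $\vartheta$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R^\vartheta_T}{\sqrt{2T\log\log T}}\le\rho_\vartheta\qquad\text{a.s.}$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *For every learner, Lebesgue-almost every $\Theta_\star$ and both values of $\vartheta$,*
$$\limsup_{T\to\infty}\frac{\mathcal R^\vartheta_T}{\sqrt{2T\log\log T}}\ge\rho_\vartheta\qquad\text{a.s.}$$

*Proof.* See Appendix E. ∎

The exceptional null set is necessary, because a fixed gain may happen to be optimal. Together, the theorems say that optimal learning raises the LIL variance from $\varsigma^2$ to exactly $\varsigma^2+4d_us^2$.

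**Theorem 3.** *For every learner, almost every $\Theta_\star\in\mathcal C_0$ and both values of $\vartheta$, the following holds a.s. Suppose that*
$$\sum_{t<T}(u_t-\hat K_{\tau(t)}x_t)x_t^\top=o(T^{3/4})\tag{7}$$
*for some $q>0$ and some nondecreasing times with $qt\le\tau(t)\le t$ for large $t$. Then the inequality in Theorem 2 is strict.*

*Proof.* See Appendix E. ∎

Theorem 3 covers $u_t=\hat K_{\tau(t)}x_t+\xi_t$ whenever $\xi_t$ is centered given the history up to $x_t$ and has bounded conditional variance. Its covariance may depend arbitrarily on the data. Indeed, if the limit superior is finite, then $\sum_{t<T}\|x_t\|^2=\mathcal O(T)$, and (7) follows from the martingale strong law.

The theorem also covers Algorithm 1 with $K_t$ replaced by $\hat K_t$, because the $\tilde{\mathcal O}(\sqrt T)$ probes are too few to affect (7). The optimality in Theorem 1 therefore depends on the bonus. We do not quantify the gap in Theorem 3.

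The idea behind Theorem 1 is as follows. Score each candidate gain by the regret accumulated if it were optimal, minus a penalty for its misfit to the data. To leading order, (6) is the candidate with the highest score. Applying it adds no regret under that hypothesis, so the highest score can rise only through noise. Table I compares the resulting guarantee with earlier ones.

**Table I.** Regret guarantees for online LQR.

| Method | Guarantee | Sense |
|---|---|---|
| Optimism [1], [6]–[8] | $\tilde{\mathcal O}(\sqrt T)$ | high probability |
| Randomized certainty equivalence [14] | $\mathcal O(\sqrt T\log T)$ | a.s. |
| Noise injection [17] | $\mathcal O(\sqrt T)$ | in probability |
| Noise injection (Theorem 3) | $\limsup\mathcal R_T/b_T>\rho_1$ | a.s., almost every system |
| Algorithm 1 | $\limsup\mathcal R_T/b_T=\rho_1$ (optimal) | a.s., almost every system |

## V. Numerical Example

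We evaluate the constants in closed form and report no simulations. For $A_\star=B_\star=Q=R=\sigma=1$, one finds $P=(1+\sqrt5)/2$, $s^2=1/\sqrt5$ and $\varsigma^2=3+9/\sqrt5$. The LIL constant is $\varsigma\approx2.650$ if the system is known and $\rho_1\approx2.969$ if it is learned optimally, with weight $g_t\approx0.301\,b_t$. For the pseudo-regret, the constant is $\rho_0\approx1.337$ and the weight is $g_t\approx0.669\,b_t$.

## VI. Conclusion

With Gaussian noise and a local prior, the optimal almost-sure regret of online LQR is $\rho_1\sqrt{2T\log\log T}$ for almost every system. A calibrated intrinsic reward attains it, while certainty equivalence with state-uncorrelated perturbations does not. Finite-time versions and the size of this gap remain open.

## Appendix

### A. Normalized variables and auxiliary results

Put $\tilde x=\Sigma^{-1/2}x$, $\tilde u=S^{1/2}(u-K_\star x)$ and $\tilde z=(\tilde x,\tilde u)$. The *normalized form* of a gain $K$ is $S^{1/2}(K-K_\star)\Sigma^{1/2}$.

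Let $W_t$ be $V_t$ in these variables, so that $W_{t+1}=W_t+\tilde z_t\tilde z_t^\top$. Its state block is $Y_t$ and its Schur complement is $\Gamma_t=S^{1/2}\Lambda_tS^{1/2}$. Let $\bar k_t$ be the normalized form of $\bar K_t$. Block algebra gives
$$F_t(k):=\big\|[-k\ \ I]\big\|_{W_t}^2=\operatorname{tr}\Gamma_t+\|k-\bar k_t\|_{Y_t}^2,\qquad \mathcal R_t^0=F_t(0)-F_0(0),\tag{8}$$
$$\Gamma_{t+1}=\Gamma_t+\omega_te_te_t^\top,\qquad e_t=\tilde u_t-\bar k_t\tilde x_t,\qquad\omega_t=(1+\|\tilde x_t\|_{Y_t^{-1}}^2)^{-1}.\tag{9}$$
Suppose $Y_t\asymp tI$, $F_t(0)\le\kappa\sqrt t$ and $\Gamma_t\succeq\kappa^{-1}\sqrt t\,I$ for some $\kappa\ge1$. Then (3) and (8) give, for a constant $C$,
$$(C\kappa^2)^{-1}\operatorname{diag}(tI,\sqrt tI)\preceq W_t\preceq C\kappa\operatorname{diag}(tI,\sqrt tI).\tag{10}$$

We use two results of [24]. First, $\sum_{t<T}\min\{1,\|z_t\|^2_{V_t^{-1}}\}\le2\log(\det V_T/\det V_0)$. Second, let $E\succ0$ be known at time $t'$ and put $E_t=E+\sum_{t'\le n<t}\tilde z_n\tilde z_n^\top$. With conditional probability at least $1-\alpha$, for all $t\ge t'$,
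$$\|U_t-U_{t'}\|^2_{E_t^{-1}}\le d_x\log\frac{\det E_t}{\det E}+2d_x\log\frac{d_x}\alpha,\qquad U_t:=\sigma^{-1}\sum_{n<t}w_n\tilde z_n^\top.\tag{11}$$

Let $x_t^\star$ be the trajectory under $K_\star$ with the same noise. By the Hanson–Wright inequality and Borel–Cantelli, uniformly over intervals $\mathcal I\subseteq[0,T]$,
$$\sum_{t\in\mathcal I}(x_t^\star x_t^{\star\top}-\Sigma)=\mathcal O\big(\sqrt{|\mathcal I|}\log T\big).\tag{12}$$
Finally, define $M_T=M_T'+M_T''$, where
$$M'_T=\frac2\sigma\sum_{t<T}w_t^\top L\tilde x_t,\qquad M_T''=\sum_{t<T}\big(\|w_t\|_P^2-\sigma^2\operatorname{tr}P\big).$$

**Lemma 2.** *For every learner, a.s.:*

*(a) If $\limsup\mathcal R_T^\vartheta/b_T<\infty$, then $\mathcal R_T^0=\mathcal O(b_T)$.*

*If $\mathcal R^0_t=\tilde{\mathcal O}(\sqrt t)$, then also:*

*(b) $\sum_{n\le t}\|x_n-x_n^\star\|^2=\tilde{\mathcal O}(\sqrt t)$, $Y_t=tI+\tilde{\mathcal O}(t^{3/4})$, $\Gamma_t=\tilde{\mathcal O}(\sqrt t)$ and $\bar k_t=\tilde{\mathcal O}(t^{-1/4})$.*

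*(c) $\limsup\mathcal R_T^\vartheta/b_T=\limsup(F_T(0)+\vartheta M_T)/b_T$.*

*(d) If $\Delta=[\Delta_A\ \Delta_B]=\tilde{\mathcal O}(t^{-1/4})$ and $\|\Delta\|_{V_t}=\tilde{\mathcal O}(1)$, then $K(\Theta_\star+\Delta)$ has normalized form $-\sigma^{-1}S^{-1/2}\Delta_B^\top L+\tilde{\mathcal O}(t^{-1/2})$.*

*Proof.* (a) Only $\vartheta=1$ needs proof. The total cost is $\mathcal O(T)$, so $\sum_{t<T}\|z_t\|^2=\mathcal O(T)$. The sum in (1) is then $\mathcal O(b_T)$, by the LIL upper bounds for conditionally Gaussian and for i.i.d. increments. Apply (1) at a time in $[T,2T]$ at which the state is $\mathcal O(1)$, and use that $\mathcal R^0$ is nondecreasing.

(b) The difference $x-x^\star$ is a stable filter of $u-K_\star x$. The other claims follow from (12), Cauchy–Schwarz and (8).

(c) By (11), the sum in (1) is $M_T+\tilde{\mathcal O}(T^{1/4})$, which gives "$\le$". By (b), $x_t=\tilde{\mathcal O}(t^{1/4})$, and some $T'\in[T,T+T^{1/8}]$ has $\|x_{T'}\|^2=\tilde{\mathcal O}(T^{3/8})$. Also $M_{T'}-M_T=\tilde{\mathcal O}(T^{3/8})$. Applying (1) at $T'$ gives "$\ge$".

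(d) The map $K(\cdot)$ is analytic near $\Theta_\star$. Since $K_\star$ is a stationary point, the differential of $P$ is linear in $\Delta_c=\Delta_A+\Delta_BK_\star$. Differentiating $RK+B^\top P(A+BK)=0$ gives, as in [10],
$$K(\Theta_\star+\Delta)=K_\star-S^{-1}\Delta_B^\top PA_c+\mathcal O(\|\Delta_c\|+\|\Delta\|^2).$$
Now $\|\Delta_A+\Delta_B\bar K_t\|_{X_t}\le\|\Delta\|_{V_t}$, so (b) yields $\Delta_c=\tilde{\mathcal O}(t^{-1/2})$. ∎

### B. Proof of Lemma 1 and a priori bounds

Let $\gamma_t=2s^2b_t/\rho_\vartheta$ be the ideal weight, and let $\chi_t=\|U_t\|_{W_t^{-1}}$.

*1) Coarse bounds.* By Assumption 1, the applied closed loops are eventually uniform contractions, and the probing offsets are bounded. Hence $z_t=\mathcal O(\sqrt{\log t})$ and $\operatorname{tr}V_t=\mathcal O(t)$. Compactness of $\mathcal C_0$ gives $g_t\asymp b_t$.

At a probe, (3) and the sign of $f_t$ give $\|z_t\|^2_{V_t^{-1}}\ge1/(2g_t)$. So there are $\mathcal O(b_t\log t)$ probes before $t$. Consequently (5) holds at some $t'\le t$ with $t-t'=\tilde{\mathcal O}(\sqrt t)$, and $\Lambda_t\succeq\Lambda_{t'}\succeq cb_tI$ for some $c>0$.

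Expanding $x_{n+1}=\Theta_\star z_n+w_n$ and using the strong law gives $X_t\succeq\sigma^2tI/2$ eventually. Thus $\bar K_t$ is bounded, and $V_t^{-1}=\mathcal O(1/b_t)$ by (3). By (11), $\|\hat\Theta_t-\Theta_\star\|_{V_t}^2=\mathcal O(\log t)$.

It follows that the projection is eventually inactive. All plug-in quantities and applied gains have error $\tilde{\mathcal O}(t^{-1/4})$, so $\mathcal R_t^0=\tilde{\mathcal O}(\sqrt t)$ and Lemma 2 applies. Using (5) at $t'$ once more,
$$\Gamma_t\succeq(1+\delta_t/2)\gamma_tI\qquad\text{for all large }t.\tag{13}$$

Now (10) holds with polylogarithmic $\kappa$. For $t\in[2^i,2^{i+1})$, apply (11) from time $0$ with $\alpha=i^{-2}$ and $E=i^{-C}\operatorname{diag}(2^iI,2^{i/2}I)$. Taking the integer $C$ large gives
$$\chi_t^2=\mathcal O(\mathcal L_t).\tag{14}$$

*2) Number of probes.* Fix $\epsilon>0$ and put $\bar\gamma=(1+\epsilon)\gamma_T$. At a late probe $t<T$, we have $e_t=f_t+\tilde{\mathcal O}(t^{-1/4})$. Also $\Gamma_{t+1}f_t=l_tf_t+\tilde{\mathcal O}(t^{1/4})$ for some $l_t\le(1+o(1))\gamma_t$.

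Let $\Pi$ be the spectral projector of $\Gamma_{t+1}$ onto eigenvalues below $\bar\gamma$. Since $\bar\gamma-l_t\ge\epsilon\gamma_t/2$, we have $\|(I-\Pi)f_t\|\to0$ as $t\to\infty$, uniformly in $T$. By (9),
$$\operatorname{tr}(\bar\gamma I-\Gamma_t)_+\ge\operatorname{tr}\big(\Pi(\bar\gamma I-\Gamma_t)\big)=\operatorname{tr}(\bar\gamma I-\Gamma_{t+1})_++\omega_t\|\Pi e_t\|^2 .$$
The left side is nonincreasing in $t$ and at most $d_u\bar\gamma$. Each late probe lowers it by at least $1-o(1)$. This proves the probe count. It also shows that
$$p_T:=\sum_{\text{probes }t<T}\omega_t\|e_t\|^2\le(d_u+o(1))\gamma_T,\qquad p_T\le\operatorname{tr}\Gamma_T.\tag{15}$$

*3) The Riccati gain.* Suppose (5) holds. Put $H=\hat S_t-g_t\Lambda_t^{-1}\succeq\delta_t\hat S_t/2$, and let $K^\circ$ be the main term of (6). By (3) and completion of squares,
$$\ell(z)-g_t\|z\|_{V_t^{-1}}^2+\|\hat\Theta_tz\|_{\hat P_t}^2-\|x\|_{\hat P_t}^2=\|u-K^\circ x\|_H^2-x^\top Ex,$$
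where $\|E\|=\mathcal O(g_t/t+\|\hat K_t-\bar K_t\|^2/\delta_t)=\tilde{\mathcal O}(t^{-1/2})$. With $A^\circ=\hat A_t+\hat B_tK^\circ$, the matrix $\hat P_t+Z$ solves the Riccati equation for (4) if
$$Z-A^{\circ\top}ZA^\circ=-E-A^{\circ\top}Z\hat B_t(H+\hat B_t^\top Z\hat B_t)^{-1}\hat B_t^\top ZA^\circ .$$
Since $A^\circ\to A_c$, the operator on the left has a bounded inverse. Since $\|E\|/\delta_t\to0$, the contraction principle gives a solution $Z=\mathcal O(\|E\|)$. Its gain is $K^\circ+\tilde{\mathcal O}(t^{-1/2})$, so it is the unique stabilizing solution. This proves (6) for the Riccati gain.

Let $\hat k_t^\top$ be the last $d_u$ columns of $-L^\top U_tW_t^{-1}$. By Lemma 2(d), $\hat K_t$ has normalized form $\hat k_t+\tilde{\mathcal O}(t^{-1/2})$. The Riccati gain therefore has normalized form $k_t^\circ+\tilde{\mathcal O}(t^{-1/2})$, where
$$k_t^\circ=\bar k_t+G_t(\hat k_t-\bar k_t),\qquad G_t=(I-\gamma_t\Gamma_t^{-1})^{-1},\qquad I\preceq G_t\preceq(3/\delta_t)I.\tag{16}$$

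*4) The gain is accepted.* By (13) and (14), $\|\hat k_t\|^2=\mathcal O(b_t/t)$. In every branch of the algorithm,
$$e_t=G(\hat k_t-\bar k_t)\tilde x_t+\tilde{\mathcal O}(t^{-1/2})+\mathcal O(1)\mathbf 1_{\rm probe},\qquad G\in\{I,G_t\}.$$
By (8) and (9), the increment of $\|\bar k_t\|^2_{Y_t}$ is
$$\|\bar k_t\tilde x_t\|^2+2\langle\bar k_t\tilde x_t,e_t\rangle+(1-\omega_t)\|e_t\|^2\le\|\hat k_t\tilde x_t\|_G^2+\tilde{\mathcal O}(t^{-3/4})+\tilde{\mathcal O}(t^{-1/4})\mathbf 1_{\rm probe}.$$
Here we used $G\succeq I$ and $2a^\top Gb\le\|a\|_G^2+\|b\|_G^2$. Summing gives $\|\bar k_t\|^2=\mathcal O(b_t/(t\delta_t))$. With (15) and (16),
$$\|k_t^\circ\|^2=\mathcal O\big(b_t/(t\delta_t^3)\big),\qquad F_t(0)=\mathcal O(b_t/\delta_t^3).\tag{17}$$
The Riccati gain thus differs from $\hat K_t$ by $o(t^{-1/4}\log t)$ and is eventually accepted. ∎

### C. Proof of Theorem 1

*1) The potential.* Put $\eta_t=\gamma_t/t$ and
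$$\Omega=\begin{bmatrix}-L^\top\\(s^2I-LL^\top)^{1/2}\end{bmatrix},\qquad\text{so that }\Omega^\top\Omega=s^2I.$$
For $\theta\in\mathbb R^{2d_x\times(d_x+d_u)}$, let $k(\theta)^\top$ be its upper right $d_x\times d_u$ block. Define
$$\phi_t(\theta)=\eta_t\big(F_t(k(\theta))-p_t\big)+2\langle\theta,\Omega U_t\rangle-\|\theta\|_{W_t}^2,\qquad\Psi_t=\sup_\theta\phi_t(\theta).$$
We have $\|\theta\|_{W_t}^2\ge\|\Gamma_t^{1/2}k(\theta)\|_{\rm F}^2$. By (13) and Lemma 2(b), the quadratic part of $\phi_t$ is therefore at most $-\frac{\delta_t}4\|\theta\|_{W_t}^2$ for large $t$. Let $\theta_t$ be the maximizer, or zero if there is no unique maximizer, and let $k_t^\sharp=k(\theta_t)$.

Maximizing $\phi_t$ over all blocks other than $k$ leaves
$$\eta_t(F_t(k)-p_t)-\|\Gamma_t^{1/2}(k-\hat k_t)\|_{\rm F}^2+s^2\chi_t^2.$$
Hence $\Gamma_t(k_t^\sharp-\hat k_t)=\eta_t(k_t^\sharp-\bar k_t)Y_t$. Since $Y_t=t(I+\tilde{\mathcal O}(t^{-1/4}))$, comparison with (16) gives
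$$k_t^\sharp=k_t^\circ+\tilde{\mathcal O}(t^{-1/2}),\qquad\|\theta_t\|_{W_t}=\tilde{\mathcal O}(1).\tag{18}$$

Put $D_t=\eta_t(F_t(k_t^\sharp)-p_t)$, which is nonnegative by (15). Let $U_t^x$ be the first $d_x$ columns of $U_t$. Then
$$0\le\eta_t(F_t(0)-p_t)+s^2\|U_t^x\|_{Y_t^{-1}}^2\le\Psi_t\le D_t+s^2\chi_t^2=\mathcal O(\mathcal L_t/\delta_t^3).\tag{19}$$
The lower bound on $\Psi_t$ sets the last $d_u$ columns of $\theta$ to zero. The final estimate uses (14) and (17).

*2) Its increments.* By definition,
$$(\phi_{t+1}-\phi_t)(\theta)=\eta_{t+1}\big(\|\tilde u_t-k\tilde x_t\|^2-p_{t+1}+p_t\big)-(\eta_t-\eta_{t+1})(F_t(k)-p_t)+\frac2\sigma\langle\theta\tilde z_t,\Omega w_t\rangle-\|\theta\tilde z_t\|^2,$$
where $k=k(\theta)$. We evaluate this at $\theta_t$.

- By (18), the first term is $\tilde{\mathcal O}(t^{-3/2})$ at ordinary steps and $\tilde{\mathcal O}(t^{-3/4})$ at probes. It is therefore summable.
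- The second term is at most $-D_t/(3t)$ for large $t$.
- We denote the sum of the last two terms by $\zeta_t$.

Since $\nabla\phi_t(\theta_t)=0$, strong concavity gives
$$\Psi_{t+1}\le\phi_{t+1}(\theta_t)+\delta_{t+1}^{-1}\|\nabla(\phi_{t+1}-\phi_t)(\theta_t)\|^2_{W_{t+1}^{-1}}.$$
The first two terms have gradient $\tilde{\mathcal O}(t^{-1/2})$, so they contribute a summable $\tilde{\mathcal O}(t^{-3/2})$. The remaining gradient is $2(\Omega w_t/\sigma-\theta_t\tilde z_t)\tilde z_t^\top$, and $\theta_t\tilde z_t\to0$ by (18). It contributes at most $C(1+\|w_t\|^2)\kappa_t/\delta_t$, where
$$\kappa_t=\|\tilde z_t\|^2_{W_{t+1}^{-1}}\le\log\det W_{t+1}-\log\det W_t.$$
The variable $\kappa_t$ is known before $w_t$, is $\tilde{\mathcal O}(t^{-1/2})$, and has logarithmic partial sums. Hence $\sum(\kappa_t/\delta_t)^2<\infty$, and the martingale $\sum(\|w_t\|^2-d_x\sigma^2)\kappa_t/\delta_t$ converges. For large $t'\le t''$ we obtain
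$$\Psi_{t''}+\sum_{t'\le t<t''}\frac{D_t}{3t}\le\Psi_{t'}+\sum_{t'\le t<t''}\zeta_t+\frac C{\delta_{t''}}\log\frac{\det W_{t''}}{\det W_{t'}}+1.\tag{20}$$
Because $\|\Omega\|_2=s$, the process $\exp(\sum\zeta_t/(2s^2))$ is a supermartingale.

*3) The potential is small in every window.* Fix $\epsilon\in(0,1/2)$. Put $T_i=\lceil(1+\epsilon)^i\rceil$, $\mathcal L=\log i$ and $J=\lceil\mathcal L^{1/4}\rceil$. On the window $[2^{-2J^2}T_i,\,T_{i+1}]$ we have $\mathcal L_t\sim\mathcal L$.

By (10), (13) and (17), the log-determinant ratio over this window is $\mathcal O(\sqrt{\mathcal L})$. So the last two terms of (20) are $o(\mathcal L)$.

By Ville's inequality and Borel–Cantelli, partial sums of $\zeta_t$ from the start of the window are eventually at most $4s^2\mathcal L$. Hence (19) and (20) give
$$\sum_{t\text{ in the window}}D_t/t=\mathcal O(\mathcal L^{23/20}).\tag{21}$$

Split $[2^{-2J^2}T_i,T_i]$ into $J$ blocks of the form $[t',4^Jt']$. On each block, apply (11) with $E=W_{t'}$ and $\alpha=i^{-2/J}$. The bound fails on all $J$ blocks with probability at most $i^{-2}$. So, for large $i$, some block satisfies $\|U_t-U_{t'}\|^2_{W_t^{-1}}=o(\mathcal L)$ throughout.

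For $t\in[2^Jt',4^Jt']$, (10) gives $W_{t'}\preceq\mathcal L^C2^{-J/2}W_t$. With (14), this shows that $\chi_t^2=o(\mathcal L)$ on that interval. The sum of $1/t$ over the interval is of order $J$, so by (21) it contains a time with $D_t=\mathcal O(\mathcal L^{9/10})$. At that time $\Psi_t=o(\mathcal L)$, by (19).

Let $\tau_i$ be the first time in the window with $\Psi_t\le\epsilon\mathcal L$. It is a stopping time, and we have shown that $\tau_i\le T_i$ for large $i$.

*4) Conclusion.* Put $\mu=(1-\epsilon)/(2s^2)$ and $\eta=\eta_{T_i}$. For standard Gaussian $\xi$ and small symmetric $Z$,
$$\mathbb E\,e^{a^\top\xi+\xi^\top Z\xi}=\det(I-2Z)^{-1/2}\,e^{a^\top(I-2Z)^{-1}a/2}.$$
Since $\eta\to0$, for large $i$ this yields
$$\mathbb E\Big[\exp\Big(\mu\zeta_t\mathbf 1_{t\ge\tau_i}+\vartheta\mu\eta(M''_{t+1}-M''_t)\Big)\,\Big|\,w_0,\dots,w_{t-1}\Big]\le\exp\big(\tfrac{1+\epsilon}2\vartheta\mu^2\eta^2\varsigma_2^2\big).$$
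Apply Ville's inequality at level $i^{-1-\epsilon}$ and then Borel–Cantelli. For large $i$ and all $T\in[T_i,T_{i+1}]$,
$$\sum_{\tau_i\le t<T}\zeta_t+\vartheta\eta_TM_T''\le2s^2\mathcal L+\frac{\vartheta\eta_T^2\varsigma_2^2T}{4s^2}+C\epsilon\mathcal L,$$
with $C$ independent of $\epsilon$. We replaced $\eta$ by $\eta_T$ using the classical LIL for $M''$. Moreover,
$$\eta_TM_T'=2\eta_T\langle L,U_T^x\rangle\le s^2\|U_T^x\|^2_{Y_T^{-1}}+(1+o(1))\frac{\eta_T^2\varsigma_1^2T}{4s^2}.$$
Combine these two bounds with (19) and with (20) on $[\tau_i,T]$. Dividing by $\eta_T$ and using (15),
$$F_T(0)+\vartheta M_T\le\Big(d_u+\frac{\vartheta\varsigma^2}{4s^2}\Big)\gamma_T+\frac{s^2b_T^2}{\gamma_T}+C\epsilon b_T=(\rho_\vartheta+C\epsilon)b_T.$$
Lemma 2(c) and $\epsilon\to0$ complete the proof. ∎

### D. Unfavorable windows

Fix any learner. Draw $\Theta_\star$ with independent Gaussian entries, mean $\hat\Theta_0$ and variance $\sigma^2/\lambda$. By Fubini's theorem, it suffices to prove Theorems 2 and 3 a.s. under the joint law. By Lemma 2(a), it suffices to prove them on the event $\mathcal S=\{\mathcal R_t^0=\mathcal O(b_t)\}$.

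Put $t_j=\lceil e^{j\log^2j}\rceil$ and $h_j=\sqrt{t_j}/j^2$. Then $\mathcal L_{t_j}\sim\log j$, and $t_{j+1}/t_j$ grows faster than every power of $j$.

For the analysis only, reveal at time $t_j$ a copy $\Xi_j$ of $\Theta_\star$ corrupted by independent $\mathcal N(0,\sigma^2/h_j)$ entries. Let $\mathcal G_t$ be generated by $z_0,\dots,z_t$ and the copies revealed so far. Given $\mathcal G_t$, the rows of $\Theta_\star$ are independent Gaussians with mean $\Theta_t^+$ and covariance $\sigma^2(V_t^+)^{-1}$, where
$$V_t^+=V_t+\sum_{t_j\le t}h_jI,\qquad\Theta_t^+V_t^+=\hat\Theta_tV_t+\sum_{t_j\le t}h_j\Xi_j.\tag{22}$$
Put $\Delta_t=\Theta_t^+-\Theta_\star$. Then $\|\Delta_t\|^2_{V_t^+}/\sigma^2$ is chi-squared, and hence $\mathcal O(\log t)$.

Let $\Lambda_t^+$ be the Schur complement of $V_t^+$, and define
$$\Gamma_t^+=S^{1/2}\Lambda_t^+S^{1/2},\qquad k_t^+=-\sigma^{-1}S^{-1/2}(B_t^+-B_\star)^\top L.$$
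Fix an integer $N\ge2$. On $\mathcal S$, for $t\in[t_j,Nt_j]$, we have $\Gamma_t^+=\Gamma_t+o(\sqrt t)$ and $\Delta_t=\tilde{\mathcal O}(t^{-1/4})$. By Lemma 2(d), $K(\Theta_t^+)$ then has normalized form $k_t^+ +\tilde{\mathcal O}(t^{-1/2})$.

Within such a window, the innovations
$$\nu_t=\frac{x_{t+1}-\Theta_t^+z_t}{\sigma\sqrt{1+z_t^\top(V_t^+)^{-1}z_t}}$$
are standard Gaussian given $\mathcal G_t$. The least-squares recursion gives
$$B^+_{t+1}-B_t^+=\sigma\nu_tc_t^\top,\qquad c_tc_t^\top=(\Lambda_t^+)^{-1}-(\Lambda_{t+1}^+)^{-1},\tag{23}$$
$$w_tw_t^\top-\sigma^2\nu_t\nu_t^\top=\Delta_{t+1}V_{t+1}^+\Delta_{t+1}^\top-\Delta_tV_t^+\Delta_t^\top,\tag{24}$$
where $c_t$ is $\mathcal G_t$-measurable.

For a window ending at $T$, write $\beta=\sqrt{b_T/T}$ and $v_t(f)=b_Tf^\top(\Gamma_t^+)^{-1}f$. Let $f^1,\dots,f^{d_u}$ be the standard basis, and put $v_t=v_t(f^1)$.

**Lemma 3.** *Let $a_1>0$ and $a_2,a_3\ge0$. Let $\psi$ be absolutely continuous on $[0,\infty)$, with $a_1^2+a_2^2+a_3^2+\int\psi'^2<1$. A.s. on $\mathcal S$, there are infinitely many $j$, and unit vectors $r=r_j$, along which the following hold with $T=Nt_j$:*

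*(i) $\Gamma_{t_j}^+\succeq\frac12\sqrt{t_j}\,I$.*

*(ii) $\|\bar k_T\|_{\rm F}\ge|f^\top(\bar k_T-k_T^+)r|+a_1s\beta\sqrt{v_T(f)}-o(\beta)$, uniformly over unit vectors $f$.*

*(iii) $M_T\ge\big(a_2\varsigma_1+(a_3-2N^{-1/2})\varsigma_2-o(1)\big)b_T$.*

*(iv) $f^{1\top}(k_t^+-k_T^+)r=s\beta\big(\psi(v_t)-\psi(v_T)+o(1)\big)$, uniformly over $t\in[t_j,T]$.*

*Proof.* To keep the events below observable, we evaluate $P,A_c,S,\Sigma,L,s$ at $\Xi_j$ when defining them. We also replace $\bar k_T-k_T^+$ by $S^{1/2}(\bar K_T-K(\Theta_T^+))\Sigma^{1/2}$, and set it to zero if undefined. Since $\Xi_j-\Theta_\star=\tilde{\mathcal O}(t_j^{-1/4})$, on $\mathcal S$ these substitutions change each normalized quantity by $\tilde{\mathcal O}(t_j^{-1/4})$. Let $r$ be a top right singular vector of $L$.

Call $j$ *deficient* if $\lambda_{\min}(\Gamma_{t_j}^+)<\sqrt{t_j}$. Put $T=t_j$ for deficient $j$ and $T=Nt_j$ otherwise. Write $\mathcal L=\mathcal L_T$.

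*1) Steering the innovations.* For deficient $j$, let $\mathcal A_j$ be the sure event. Otherwise, (23) shows that
$$\Upsilon_t=f^{1\top}(k_t^+-k_{t_j}^+)r/(s\beta)$$
has increments linear in $\nu_t$, with variance $(v_t-v_{t+1})/(2\mathcal L)$.

Conditionally on $\mathcal G_{t_j}$, define a law $\mathbb Q$ on the window by changing only the innovations. Give $\nu_t$ covariance $I+2a_3\sqrt{\mathcal L/T}\,P/\|P\|_{\rm F}$. Give it the smallest mean for which $\Upsilon$ has drift $\psi(v_{t+1})-\psi(v_t)$. Summing Gaussian divergences and using Cauchy–Schwarz,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\Big(a_3^2+\int\psi'^2+o(1)\Big)\mathcal L.$$
Let $\mathcal A_j$ be the event that
$$\max_{t_j\le t\le T}|\Upsilon_t-\psi(v_t)+\psi(v_{t_j})|\le\mathcal L^{-1/8}$$
and
$$\sum_{t_j\le t<T}\frac{\|\nu_t\|_P^2-\operatorname{tr}P}{\|P\|_{\rm F}}\ge2a_3(1-N^{-1})\sqrt{T\mathcal L}-\sqrt T\mathcal L^{1/4}.$$
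Here $v_{t_j}\le\sqrt{2N\mathcal L}$. Kolmogorov's and Chebyshev's inequalities therefore give $\mathbb Q(\mathcal A_j)\to1$, uniformly in the conditioning. From $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal A_j)\log(1/\mathbb P(\mathcal A_j))-\log2$ we get
$$\mathbb P(\mathcal A_j\mid\mathcal G_{t_j})\ge j^{-a_3^2-\int\psi'^2-o(1)}.$$

*2) Placing the parameter.* Choose a $\mathcal G_T$-measurable unit vector $f_\star$ that maximizes
$$f^\top(\bar k_T-k_T^+)r+a_1s\beta\sqrt{v_T(f)}.$$
Let $Z_1$ and $Z_2$ be the functionals
$$f_\star^\top k_T^+r\qquad\text{and}\qquad\Big\langle PA_c,\ \Delta_TV_T^+\begin{bmatrix}I\\0\end{bmatrix}\Big\rangle,$$
scaled to unit variance given $\mathcal G_T$. They are centered Gaussians. They are independent, because $[I\ 0]V_T^+(V_T^+)^{-1}[0\ I]^\top=0$. Hence, for large $j$,
$$\mathbb P\big(\mathcal A_j,\ Z_n\ge a_n\sqrt{2\mathcal L}+2\text{ for }n=1,2\ \big|\ \mathcal G_{t_j}\big)\ge2/j.$$

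*3) Infinitely many windows.* Let $Z_n'$ be $Z_n$ with $\Theta_\star$ replaced by $\Theta^+_{t_{j+1}}$. Let $\mathcal D_j$ be the event that $jV_T^+\preceq V_{t_{j+1}}^+$ fails. Outside $\mathcal D_j$, we have $|Z_n-Z_n'|\le1$ unless $\|\Delta_{t_{j+1}}\|^2_{V^+_{t_{j+1}}}>\sigma^2j$. The latter event has conditional probability $\mathcal O(e^{-j/4})$.

Thus the $\mathcal G_{t_{j+1}}$-measurable event
$$\mathcal D_j\cup\big(\mathcal A_j\cap\{Z_n'\ge a_n\sqrt{2\mathcal L}+1\text{ for }n=1,2\}\big)$$
has probability at least $1/j$ given $\mathcal G_{t_j}$, for large $j$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often.

On $\mathcal S$, (10) applies to the normalized $V^+$ at times $T$ and $t_{j+1}$, with $\kappa$ polynomial in $j$. So $\mathcal D_j$ occurs only finitely often. Therefore $\mathcal A_j$ holds together with $Z_n\ge a_n\sqrt{2\mathcal L}$, $n=1,2$, for infinitely many $j$.

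*4) The four claims.* The bound on $Z_1$ says that $f_\star^\top k_T^+r\ge a_1s\beta\sqrt{v_T(f_\star)}$. With $\|\bar k_T\|_{\rm F}\ge f_\star^\top\bar k_Tr$ and the choice of $f_\star$, this gives (ii).

Along deficient $j$, (ii) would force $T\|\bar k_T\|^2/b_T\to\infty$. By (8), this is impossible on $\mathcal S$. So only finitely many of the selected $j$ are deficient, which gives (i). The event $\mathcal A_j$ gives (iv).

By (22), $\Delta_TV_T^+=\sum_{t<T}w_tz_t^\top+\tilde{\mathcal O}(T^{1/4})$. The bound on $Z_2$ thus gives $M_T'\ge(a_2\varsigma_1-o(1))b_T$. By (24) and $\mathcal A_j$,
$$M_T''-M_{t_j}''\ge\big(a_3(1-N^{-1})\varsigma_2-o(1)\big)b_T.$$
The classical LIL gives $M_{t_j}''\ge-(\varsigma_2N^{-1/2}+o(1))b_T$. This proves (iii). ∎

### E. Proofs of Theorems 2 and 3

Lemma 3 holds simultaneously for all $N$, all rational $a=(a_1,a_2,a_3)$, and all piecewise linear $\psi$ with rational data. We may therefore choose these after fixing a sample path in $\mathcal S$. Define the unit vector
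$$a^\star=(2s\sqrt{d_u},\ \vartheta\varsigma_1,\ \vartheta\varsigma_2)/\rho_\vartheta .$$
Choose $C_0\ge1$ such that $F_t(0)\le C_0b_t/2$ for large $t$. Then $v_T(f^n)\ge1/C_0$ and $y:=\|\bar k_T\|_{\rm F}/\beta\le\sqrt{C_0}$. By (8) and the inequality $f^\top\Gamma f\ge1/(f^\top\Gamma^{-1}f)$ for unit $f$,
$$\frac{F_T(0)}{b_T}\ge y^2+\sum_{n=1}^{d_u}\frac1{v_T(f^n)}-o(1).\tag{25}$$

*Proof of Theorem 2.* Take $\psi=0$. By (ii) and (25),
$$F_T(0)/b_T\ge y^2+d_ua_1^2s^2/y^2-o(1)\ge2a_1s\sqrt{d_u}-o(1).$$
With (iii) and Lemma 2(c),
$$\limsup\mathcal R_T^\vartheta/b_T\ge\rho_\vartheta\langle a,a^\star\rangle-2\varsigma_2N^{-1/2}.$$
Let $N\to\infty$ and $a\to a^\star$. ∎

*Proof of Theorem 3.* We show that a drift of size $\epsilon$ in the estimate leaves the average gain behind by order $\epsilon$. Producing this drift uses only $\epsilon^2$ of the budget in Lemma 3.

*1) Parameters.* Fix a rational $\underline v>4C_0/(a_1^\star s)^2$ and put $\pi=(C_0(\underline v+1))^{-2}$. For small rational $\epsilon>0$, let $\psi$ rise linearly from $0$ to $\epsilon$ on $[\underline v,\underline v+1]$ and be constant elsewhere. Then $\int\psi'^2=\epsilon^2$. Choose $a$ with $\|a\|\le1-\epsilon^2$ and $\|a-a^\star\|\le2\epsilon^2\le a_1^\star/2$.

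Consider the windows of Lemma 3. By (ii), $v_T\le\underline v$ eventually, so $\psi(v_T)=0$. For $t_j\le t\le\pi T$, we have $v_t\ge b_T/(C_0b_t)\ge\underline v+1$, so $\psi(v_t)=\epsilon$.

*2) The average gain.* On the window, (i) and (3) give $V_t^{-1}=\mathcal O(t^{-1/2})$. By (22),
$$\hat\Theta_t-\Theta_t^+=\sum_{i\le j}h_i(\Theta_t^+-\Xi_i)V_t^{-1}=\mathcal O\big(\sqrt{h_j\log t/t}\big)=o(t^{-1/4}).$$
So $\hat K_t$ has normalized form $k_t^++o(T^{-1/4})$ there. Put $T'=\lceil t_j/q\rceil$, and take $N$ large enough that $T'<\pi T/4$. By (7),
$$\sum_{T'\le t<T}\tilde u_t\tilde x_t^\top=\sum_{T'\le t<T}k^+_{\tau(t)}\tilde x_t\tilde x_t^\top+o(T^{3/4})=\sum_{T'\le t<T}k^+_{\tau(t)}+o(T^{3/4}).\tag{26}$$

To justify the second equality, note that $k_t^+=\tilde{\mathcal O}(T^{-1/4})$. By Lemma 2(b), replacing $x_t$ by $x_t^\star$ costs $\tilde{\mathcal O}(\sqrt T)$. By (23), the squared increments of $k_t^+$ sum to $\tilde{\mathcal O}(T^{-1/2})$. Its total variation on the window is therefore $\tilde{\mathcal O}(T^{1/4})$. The same holds for $k^+_{\tau(t)}$, since $\tau$ is nondecreasing. Now freeze this matrix on blocks of length $T^{1/3}$ and apply (12). Both resulting errors are $\tilde{\mathcal O}(T^{7/12})$.

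*3) The lag.* We have $T\bar k_T=\sum_{t<T}\tilde u_t\tilde x_t^\top+o(T\beta)$, and $T\beta\ge T^{3/4}$. By Cauchy–Schwarz, the times before $T'$ contribute at most
$$\sqrt{F_{T'}(0)\|Y_{T'}\|_2}\le\sqrt{C_0}\,(T'/T)^{3/4}\,T\beta.$$
By (ii), $|f^{1\top}k_T^+r|\le(2\sqrt{C_0}+o(1))\beta$. Combining these bounds with (26) and (iv),
$$\frac{f^{1\top}(\bar k_T-k_T^+)r}\beta\ge\frac sT\sum_{T'\le t<T}\psi(v_{\tau(t)})-3\sqrt{C_0}\,(qN)^{-3/4}-o(1).$$
Every summand is nonnegative, and those with $t\le\pi T$ equal $\epsilon$. For $N$ large, the right side is therefore eventually at least $l:=s\pi\epsilon/2$.

*4) The excess regret.* Apply (ii) with $f=f^1$, including the lag $l$, and with the other basis vectors without it. Then (25) gives
$$\frac{F_T(0)}{b_T}\ge y^2+a_1^2s^2\Big(\frac{d_u-1}{y^2}+\frac1{(y-l)^2}\Big)-o(1)\ge2a_1s\sqrt{d_u}+\frac{2a_1^2s^2l}{C_0^{3/2}}-o(1).$$
The second step uses $(y-l)^{-2}\ge y^{-2}+2ly^{-3}$ and $y\le\sqrt{C_0}$.

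Add (iii), apply Lemma 2(c) and let $N\to\infty$. For a constant $c>0$ that does not depend on $\epsilon$,
$$\limsup\mathcal R_T^\vartheta/b_T\ge(1-2\epsilon^2)\rho_\vartheta+c\epsilon.$$
This exceeds $\rho_\vartheta$ when $\epsilon$ is small. ∎
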